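# Support Vector Hazards Machines Without Positivity: A Sharp Oracle Inequality and Minimax Rates for Learning Risk Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The support vector hazards machine (SVHM) learns a risk score from right-censored data by comparing each failing subject with those still at risk. Its known risk bound assumes positivity: every subject has a probability, bounded away from zero, of being at risk when the study ends. We remove this condition and determine what its removal costs. We first prove an oracle inequality for SVHM with remainder $1/(n\lambda)$, valid for every distribution and every bounded kernel. This remainder is at most the square of the known one, and its order is sharp. We then suppose that the conditional law of the observed outcome is $\beta$-Hölder in a $d$-dimensional covariate. Up to logarithms, the minimax excess risk is $n^{-\beta/(2\beta+d)}$ under positivity and

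$$n^{-\beta/(\beta+d+\max\{\beta,d\})}$$

without it. Positivity can thus be dropped at no polynomial cost exactly when $\beta\ge d$. A single layered estimator attains both rates for all $\beta>0$, and Gaussian SVHM attains the first for $\beta\le1$. Finally, we show that the previously stated rate, which involves no smoothness condition, does not hold in general.

**Keywords:** support vector machine, right censoring, positivity, oracle inequality, minimax rate, risk stratification

## 1. Introduction

Cohort studies often aim to sort new subjects by their risk of a future event, using event times that are only partly observed. Follow-up can depend strongly on baseline covariates. Some groups fail early, others nearly all withdraw, and the late risk sets may contain almost no one from either. It is therefore useful to know how accurately a risk score can be learned when the probability of remaining at risk has no lower bound.

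Wang, Chen and Zeng (2016), hereafter WCZ, introduced SVHM to learn such scores without modeling the censoring distribution. Their main result, Theorem 3.2, concerns a Gaussian kernel with bandwidth parameter $\sigma_n$ and regularization parameter $\lambda_n$. Under compact covariate support and positivity, it states that the regularized excess profile risk is

$$O_p\Big\{\lambda_n+\sigma_n^{d/2}+(n\lambda_n)^{-1/2}\sigma_n^{-(1/p-1/4)d}\Big\},\qquad 0<p<2. \tag{1}$$

The optimized rate is slower than $n^{-1/4}$. Xie et al. (2024) extended the framework to time-dependent covariates and obtained a rate for the resulting prediction loss. Positivity conditions also appear in other kernel methods for censored outcomes, including inverse-weighted support vector regression (Goldberg and Kosorok, 2017) and the minimax theory of penalized partial likelihood (Underwood et al., 2025).

More is known for uncensored outcomes. Regularized Lipschitz losses admit a remainder of order $1/(n\lambda)$ when the objective is an independent sum (Sridharan et al., 2008). The minimax classification rate over Hölder classes is $n^{-\beta/(2\beta+d)}$ (Yang, 1999), and Gaussian kernel machines have been analyzed in detail (Steinwart and Scovel, 2007; Hamm and Steinwart, 2021). For pairwise losses, the theory of Clémençon et al. (2008) has been developed by Lei and Shi (2023) and Zhou et al. (2023). The last two papers compete with a bivariate rule that is bounded or can be clipped. SVHM competes with a univariate score, whose range can grow without bound, and its loss is normalized by risk sets that can be nearly empty.

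In this work, we replace the stochastic term in (1) by $1/(n\lambda_n)$ and drop both conditions on the distribution. We show that the remaining terms of (1) cannot be correct without a further assumption, and we replace them using smoothness of the observed-data law. Our main result is the minimax rate without positivity, for every smoothness level. When $\beta<d$ its exponent is $\beta/(\beta+2d)$, strictly below the classical one. To our knowledge, this transition has not been identified before.

## 2. Learning Risk Scores from Risk Sets

We first write the profile risk as an integral over pairs of subjects. We then define two estimators and indicate the sources of our techniques.

### 2.1 Notation and the Profile Risk

Let $T$ be an event time, $C$ a censoring time and $X$ a covariate with law $\mu$. We observe $n\ge2$ independent copies of $(X,Y,\Delta)$, where $Y=T\wedge C$ and $\Delta=I(T\le C)$. Put $S(t)=P(Y\ge t)$. Let $\mu_t$ be the law of $X$ given $Y\ge t$, and let $\mu_{n,t}$ be the empirical distribution of $\{X_k:Y_k\ge t\}$. Define two measures of mass at most one by

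$$Q(A\times A')=E\{\Delta I(X\in A)\mu_Y(A')\},\qquad Q_n(A\times A')=\frac1n\sum_{i=1}^n\Delta_iI(X_i\in A)\mu_{n,Y_i}(A').$$

The first coordinate is a case, and the second is a control from its risk set. The profile risk and its empirical version are

$$\mathcal{PR}(g)=\int[2+g(x')-g(x)]_+\,dQ,\qquad \mathcal{PR}_n(g)=\int[2+g(x')-g(x)]_+\,dQ_n.$$

The latter is the criterion in Section 2.4 of WCZ, apart from a term free of $g$. The excess risk is $\mathcal E(g)=\mathcal{PR}(g)-\inf\mathcal{PR}$, with the infimum taken over all measurable scores. It is convenient to rescale the margin:

$$R(f)=\int[1+f(x')-f(x)]_+\,dQ,\qquad R^*=\inf_fR(f),\qquad \mathcal E(2f)=2\{R(f)-R^*\}.$$

### 2.2 Learning Algorithms

Let $\mathcal H$ be a separable reproducing kernel Hilbert space whose kernel is measurable and satisfies $K(x,x)\le1$. SVHM, in profile form, is

$$\widehat g=\arg\min_{g\in\mathcal H}\ \mathcal{PR}_n(g)+\lambda\|g\|_{\mathcal H}^2.$$

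We parametrize the Gaussian kernel as $K(x,x')=\exp(-\|x-x'\|^2/\sigma^2)$.

The second estimator builds a score on $[0,1]^d$ from layers. Given sets $A_1,\dots,A_M$, put $A_0=[0,1]^d$, $A_{M+1}=\emptyset$ and $f=\sum_{k=1}^M1_{A_k}$. Since

$$1+f(x')-f(x)=\sum_{k=0}^M\{1_{A_k}(x')-1_{A_{k+1}}(x)\},$$

taking positive parts gives

$$R(f)\le\sum_{k=0}^Mr_k,\qquad r_k=Q(A_{k+1}^c\times A_k). \tag{2}$$

When $A_k=\{f\ge k\}$, we have $r_k=Q\{f(x)\le k\le f(x')\}$ and (2) is an equality.

Let $\mathcal A_j$ be the class of sets $\{p>0\}$, where $p$ is a polynomial with rational coefficients and degree less than $j$ in each variable. Put $v(A)=\min\{j^d:A\in\mathcal A_j\}$ and $\gamma_n=c_0\log^2n/n$, where $c_0$ is the absolute constant of Lemma A.2. Over $0\le M\le n$ and $A_1,\dots,A_M\in\bigcup_j\mathcal A_j$, minimize

$$\sum_{k=0}^M\Big[\sqrt{Q_n(A_{k+1}^c\times A_k)}+\sqrt{\gamma_n\{v(A_k)+v(A_{k+1})\}}\Big]^2. \tag{3}$$

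A minimizer exists because (3) takes finitely many values below any level. Ties are broken by a fixed enumeration. The *layered estimator* is $\widetilde g=2\sum_{k=1}^M1_{A_k}$. The sets need not be nested, and each layer chooses its own resolution.

### 2.3 Connection with Existing Approaches

Uematsu and Lee (2017) showed that the pairwise hinge loss leads to integer-valued optimal scores in bipartite ranking. Layered representations such as (2) are familiar from graph cuts (Ishikawa, 2003), and (3) is a form of structural risk minimization with relative deviations (Vapnik, 1998). Our choice of resolution reflects the fact that small intensities can be estimated more accurately than large ones (Patschkowski and Rohde, 2016).

The new ingredient is a bound on how many layers can matter. Its proof uses a version of the bounds on sums of online $\ell_1$ sensitivities (Braverman et al., 2020; Woodruff and Yasuda, 2023). We also borrow localization by strong convexity (Sridharan et al., 2008), the sampling of controls from risk sets (Goldstein and Langholz, 1992), approximation by Gaussian convolution (Steinwart and Scovel, 2007), and the resampling step of data augmentation (Tanner and Wong, 1987).

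## 3. Theoretical Properties

We first describe nearly optimal scores and then give the risk bounds. All proofs are in Appendix B.

### 3.1 Risk Function and Nearly Optimal Stratifications

Fix $\beta>0$, $L\ge2$ and $0<\kappa\le1/4$, and let $\ell=\lceil\beta\rceil-1$. For a function $\varphi$ on $[0,1]^d$, let $\|\varphi\|_\beta$ be the largest supremum norm of its derivatives of order at most $\ell$, plus the largest $(\beta-\ell)$-Hölder constant of those of order $\ell$. We consider three nested classes of laws.

- $\mathcal P_\beta$: $X\in[0,1]^d$, and there is a version of the conditional law such that, for every interval $I$, both $P(Y\in I\mid X=\cdot)$ and $P(Y\in I,\Delta=1\mid X=\cdot)$ have norm at most $L$.
- $\mathcal P_\beta^+$: in addition, positivity holds. That is, for some study duration $\tau$, almost surely $Y\le\tau$ and $P(Y=\tau\mid X)\ge\kappa$.
- $\mathcal P_\beta^{++}$: in addition, $P(\Delta=1\mid X)\ge\kappa$ almost surely.

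The covariate law is arbitrary. No smoothness in time is required, and nothing is assumed about a minimizer of the risk. Unless stated otherwise, $c$ and $c'$ denote positive constants that depend only on $(\beta,d,L,\kappa)$ and may change between occurrences.

Put $\alpha=\beta/(2\beta+d)$ and $s=d/(\beta+2d)$. For $0<t\le1$, define

$$\mathcal M(t)=\begin{cases}t^{-s}\log^2(e/t)&\text{for }\mathcal P_\beta,\\ \log(e/t)&\text{for }\mathcal P_\beta^+,\\ 1&\text{for }\mathcal P_\beta^{++}.\end{cases}$$

**Theorem 3.1** *For every law in one of the three classes and every $\theta\in(0,1]$, there is a measurable $f$ with values in $\{0,\dots,M\}$ such that*

$$M\le c\mathcal M(\theta),\qquad R(f)-R^*\le c\theta\mathcal M(\theta).$$

*Moreover, its layer risks $r_k=Q\{f(x)\le k\le f(x')\}$ satisfy*

$$\#\{k:r_k>t\}\le c\mathcal M(t)\qquad\text{for all }0<t\le1.$$

Under positivity, a logarithmic number of risk strata therefore suffices. Without it, the bound is polynomial, but most strata carry very little risk. This last property allows them to be learned at a fine resolution.

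### 3.2 Oracle Inequality and Rates of Convergence

Our first bound requires no condition on the distribution.

**Theorem 3.2** *There is an absolute constant $c$ with the following property. For every law of $(X,Y,\Delta)$, every $\mathcal H$ as in Section 2.2, every $\lambda>0$ and every $z\ge1$, with probability at least $1-e^{-z}$,*

$$\lambda\|\widehat g\|_{\mathcal H}^2+\mathcal{PR}(\widehat g)\le\inf_{g\in\mathcal H}\big\{\lambda\|g\|_{\mathcal H}^2+\mathcal{PR}(g)\big\}+\frac{cz}{n\lambda}.$$

*Consequently, the same inequality holds in expectation with remainder $2c/(n\lambda)$.*

Combining the two theorems gives rates for the unmodified machine.

**Theorem 3.3** *Let $0<\beta\le1$. Put $\rho_n=n^{-\alpha}$ for $\mathcal P_\beta^{++}$, $\rho_n=n^{-\alpha}\log n$ for $\mathcal P_\beta^+$, and $\rho_n=n^{-\alpha(1-s)}\log^3n$ for $\mathcal P_\beta$. Gaussian SVHM with $\sigma_n=n^{-1/(2\beta+d)}$ and $\lambda_n=1/(n\rho_n)$ satisfies $E\mathcal E(\widehat g)\le c\rho_n$, uniformly over the corresponding class.*

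The next theorem is our main result. Its infima range over all estimators $g_n$.

**Theorem 3.4** *Let $\beta>0$ and $\alpha_0=\beta/(\beta+d+\max\{\beta,d\})$. For all sufficiently large $n$,*

$$c'n^{-\alpha_0}\le\inf_{g_n}\sup_{\mathcal P_\beta}E\mathcal E(g_n)\le\sup_{\mathcal P_\beta}E\mathcal E(\widetilde g)\le c\,n^{-\alpha_0}\log^5n,$$

*and*

$$c'n^{-\alpha}\le\inf_{g_n}\sup_{\mathcal P_\beta^{++}}E\mathcal E(g_n)\le\sup_{\mathcal P_\beta^+}E\mathcal E(\widetilde g)\le c\,n^{-\alpha}\log^2n.$$

The estimator $\widetilde g$ uses none of $\beta$, $L$ and $\kappa$, and it need not know whether positivity holds.

Some regularity in the covariate is unavoidable, as in the slow-rate results for classification (Devroye, 1982).

**Proposition 3.5** *Let $\lambda_n,\sigma_n,\rho_n$ be positive sequences with $\rho_n\to0$. There is a fixed law with uniform covariates, independent censoring, positivity and a bounded hazard on the study period, for which Gaussian SVHM satisfies $\mathcal E(\widehat g)/\rho_n\to\infty$ almost surely along a deterministic subsequence.*

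**Remark 1.** For $\sigma_n\le1$, the order of the remainder in Theorem 3.2 is at most the square of the last term of (1). Proposition 3.5 shows that (1) as a whole fails under its stated conditions. The gap lies in the last step of its proof, which assigns a fixed approximation rate and a bounded kernel norm to a smoothed version of an arbitrary minimizer. If that approximation bound is granted, Theorem 3.2 improves the resulting rate from slower than $n^{-1/4}$ to $n^{-1/2}$.

**Remark 2.** For $\beta\le1$, Gaussian SVHM is minimax over $\mathcal P_\beta^{++}$ with no logarithmic loss. It follows that the expected remainder in Theorem 3.2 cannot be replaced by $c_n/(n\lambda)$ with $c_n\to0$. Otherwise, tuning (B.1) below with $n/c_n$ in place of $n$ would contradict Theorem 3.4.

## 4. Examples

Two designs account for the lower bounds. In both, $T$ and $C$ are independent given $X$.

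Fix a smooth function $0\le\zeta\le1$ with compact support in $(-1/2,1/2)^d$ and $\zeta(0)=1$. For a cube $B$ with center $x_B$ in the grid of side $1/J$, put

$$\zeta_B(x)=c_1J^{-\beta}\zeta\{J(x-x_B)\}.$$

These functions have disjoint supports. By scaling, we can choose $c_1=c_1(\beta,d)\in(0,1/20]$ so that

$$\Big\|\sum_Bv_B\zeta_B\Big\|_\beta\le\tfrac12\qquad\text{for all }J\text{ and all }|v_B|\le1. \tag{4}$$

### 4.1 Administrative Censoring

Let $C=1$. Given $X=x$, let $T$ be uniform on $(0,1/\pi(x))$, where $1/4\le\pi\le3/4$. The event is observed with probability $\pi(x)$, and otherwise the subject completes the study. If $\pi=1/2+\sum_Bv_B\zeta_B$ with $|v_B|\le1$, then (4) places the law in $\mathcal P_\beta^{++}$. The difficulty is to determine the sign of $\pi-1/2$, which leads to the classical rate.

### 4.2 Heavy Early Dropout

Let $J_0$ be a multiple of four and let $J$ be even. Divide one half of $[0,1]^d$ into $2M=J_0^d/2$ cubes of side $1/J_0$, with centers $x_1,\dots,x_{2M}$. Divide the other half into $m=J^d/2$ cubes of side $1/J$, with centers $z_1,\dots,z_m$. Give each $x_k$ mass $1/(4M)$ and each $z_i$ mass $1/(2m)$.

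Given $X=x$ in a cube $B$, let $C=3$ with probability $\zeta_B(x)$ and $C=1$ otherwise. For $\omega\in\{-1,1\}^m$, let $T$ be uniform on

- $(2+(k-1)/M,\ 2+k/M)$ in the cube of $x_k$;
- $(1,2)$ in the cube of $z_i$, if $\omega_i=1$;
- $(3,4)$ in the cube of $z_i$, if $\omega_i=-1$.

Each conditional probability in the definition of $\mathcal P_\beta$ is $0$ or $1$ plus two sums of the form (4). Hence all these laws belong to $\mathcal P_\beta$.

The groups $x_1,\dots,x_M$ fail in a fixed order, so a good score spreads them over a wide range. Each $z_i$ belongs at one end of that range. If all sampled subjects at $z_i$ drop out, the correct end is unknown, and the cost of a mistake grows with the range. This conflict produces the slower rate.

## 5. Concluding Remarks

Small risk sets do not affect the order of the oracle inequality for SVHM. Positivity matters because it limits the number of useful risk strata. Without it, the minimax exponent falls from $\beta/(2\beta+d)$ to $\beta/(\beta+2d)$ when $\beta<d$, and is otherwise unchanged.

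Several questions remain. The logarithmic factors in Theorem 3.4 have not been optimized. We have proved optimality of Gaussian SVHM only under positivity and for $\beta\le1$. The layered estimator covers all cases, but (3) is not a convex program, and we do not give a polynomial-time algorithm for it.

## Appendix A. Auxiliary Lemmas

The first lemma reduces risk-set averages to independent samples. Let $\mathcal F$ be a countable class of measurable functions of $(x,x')$ bounded in absolute value by one. Let $\varrho(u,v)$ be either $|u-v|$ or, when the functions are nonnegative, $(\sqrt u-\sqrt v)^2$. Put

$$D(\nu,\nu')=\sup_{\phi\in\mathcal F}\varrho(\nu\phi,\nu'\phi).$$

For a measure $\nu$ of mass at most one, $\nu_m$ denotes the empirical measure of $m$ independent draws. Any missing mass is placed at a dummy point where every $\phi$ vanishes.

**Lemma A.1** *Let $p\ge1$ and $w_1\ge\dots\ge w_n$, with $w_m\ge1/m$. Suppose that $\|D(\nu_m,\nu)\|_{L_p}\le w_m$ for all $\nu$ and $m\le n$. Then, with $\bar w=n^{-1}\sum_mw_m$,*

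$$P\{D(Q_n,Q)>14e\bar w\}\le e^{-p}.$$

**Proof** In both cases $\varrho$ is jointly convex, $\varrho(u,v)\le|u-v|$, and $\varrho(u,v)\le2\varrho(u,t)+2\varrho(t,v)$. Define $\bar Q_n=n^{-1}\sum_i\Delta_i\delta_{X_i}\otimes\mu_{Y_i}$.

First, given the data, draw independent controls $X_i'\sim\mu_{Y_i}$. The measure $n^{-1}\sum_i\Delta_i\delta_{(X_i,X_i')}$ is an empirical measure of $n$ draws from $Q$, and its conditional mean is $\bar Q_n$. Jensen's inequality gives $\|D(\bar Q_n,Q)\|_{L_p}\le w_n\le\bar w$.

Second, convexity gives $D(Q_n,\bar Q_n)\le n^{-1}\sum_iD_i$, where

$$D_i=D(\delta_{X_i}\otimes\mu_{n,Y_i},\ \delta_{X_i}\otimes\mu_{Y_i}).$$

Condition on observation $i$ and on the indices in its risk set, whose size we denote by $m_i$. The other $m_i-1$ covariates in that set are independent with law $\mu_{Y_i}$. Replacing the control $X_i$ by a fresh draw changes each average by at most $2/m_i$. The conditional $L_p$ norm of $D_i$ is therefore at most $2w_{m_i}+4/m_i\le6w_{m_i}$.

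The subject with the $j$th largest observed time has $m_i\ge j$, so $\sum_iw_{m_i}\le n\bar w$. By Hölder's inequality,

$$E\Big(\sum_iD_i\Big)^p\le(n\bar w)^{p-1}E\sum_iw_{m_i}(D_i/w_{m_i})^p\le(6n\bar w)^p.$$

Thus $\|D(Q_n,Q)\|_{L_p}\le14\bar w$, and Markov's inequality completes the proof. ∎

**Lemma A.2** *There is an absolute constant $c_0\ge1$ such that, with probability at least $1-n^{-2}$, all $A,A'\in\bigcup_j\mathcal A_j$ satisfy*

$$\Big|\sqrt{Q_n(A^c\times A')}-\sqrt{Q(A^c\times A')}\Big|\le\sqrt{\gamma_n\{v(A)+v(A')\}}.$$

**Proof** We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. If a countable class of sets $G$ picks out at most $N$ subsets from any $2m$ points, then

$$P\Big[\sup_G\big\{\sqrt{\nu_m(G)}-\sqrt{\nu(G)}\big\}^2>t\Big]\le8Ne^{-mt/4}.$$

Sets of the form $\{p>0\}$, with $p$ in a space of dimension $j^d$, have VC dimension at most $j^d$. By Sauer's lemma, the rectangles formed from $\mathcal A_j$ and $\mathcal A_{j'}$ have $N\le(2m+1)^{j^d+j'^d}$.

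Take $\mathcal F=\{1_{A^c\times A'}/(v(A)+v(A'))\}$ and the second choice of $\varrho$. For $z\ge1$ and $m\le n$, a union bound gives

$$P\big[mD(\nu_m,\nu)>4\{\log(2n+1)+z\}\big]\le8\sum_{j,j'\ge1}e^{-z(j+j')}\le21e^{-2z}.$$

Lemma A.1 now applies with $p=2\log n$ and $w_m$ an absolute multiple of $\log n/m$. ∎

For $0<\theta\le1$, let $Q_\theta$ be defined as $Q$ with $\Delta$ replaced by $\Delta I\{S(Y)\ge\theta\}$. Put

$$b(x)=E\big[1/\max\{S(Y),\theta\}\mid X=x\big]\ge1.$$

**Lemma A.3** *For a law in $\mathcal P_\beta$, the measure $Q-Q_\theta$ is nonnegative with mass at most $\theta$, and $\int b\,d\mu\le\log(e/\theta)$. The measure $Q_\theta$ has a density $W\ge0$ with respect to $\mu\otimes\mu$ such that*

$$\|W(x,\cdot)\|_\beta\le Lb(x),\qquad\|W(\cdot,x')\|_\beta\le Lb(x').$$

*Under positivity, $\int b\,d\mu\le1/\kappa$, and the density of $Q$ lies between $\kappa\pi(x)$ and $\pi(x)/\kappa$, where $\pi(x)=P(\Delta=1\mid X=x)$.*

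**Proof** The first two claims follow from $P\{S(Y)\le t\}\le t$. With $(X',Y')$ an independent copy of $(X,Y)$, the density is

$$W(x,x')=E\left[\frac{\Delta I\{Y\le Y',\ S(Y)\ge\theta\}}{S(Y)}\,\middle|\,X=x,\ X'=x'\right].$$

For fixed $x$, this is a mixture of the functions $P(Y'\ge y\mid X'=\cdot)$ with total weight at most $b(x)$. For the other argument, write

$$\frac{I\{y\le y',\ S(y)\ge\theta\}}{S(y)}=\int_0^{1/\max\{S(y'),\theta\}}I\{y\le y',\ \theta\le S(y)<1/t\}\,dt.$$

Each set on the right is an interval in $y$. Hence $W(\cdot,x')$ is a mixture of the functions $P(Y\in I,\Delta=1\mid X=\cdot)$ with total weight at most $b(x')$.

Under positivity, $\kappa\le S(Y)\le1$, and $Y'=\tau\ge Y$ with conditional probability at least $\kappa$. This gives the last claims. ∎

**Lemma A.4** *Let $E_1,\dots,E_m\subset[0,1]^d$ be disjoint measurable sets, let $J\ge1$ be an integer, and put $\epsilon=J^{-\beta}$. There are functions $\eta_k\ge0$, constant on each cube of the grid of side $1/J$, with two properties. First, $\sum_k\eta_k\le c\log(1+1/\epsilon)$. Second, whenever $\sup\eta_k\le1/3$, every $\varphi\ge0$ with finite Hölder norm satisfies*

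$$\int_{E_k}\varphi\,d\mu\le\frac32\int_{E_1\cup\dots\cup E_{k-1}}\eta_k\varphi\,d\mu+c\epsilon\|\varphi\|_\beta\int(1_{E_k}+\eta_k)\,d\mu.$$

**Proof** Set $\eta_k=0$ on cubes of measure zero. Fix any other cube $B$. On the polynomials of total degree at most $\ell$, define the norms

$$\|p\|_k=\epsilon\mu(B)\sup_B|p|+\sum_{i\le k}\int_{B\cap E_i}|p|\,d\mu,\qquad 0\le k\le m.$$

On $B$, let

$$\eta_k=\max_{p\ne0}\frac{\int_{B\cap E_k}|p|\,d\mu}{\|p\|_k}\le1.$$

Let $\Gamma_k$ be the dual unit ball of $\|\cdot\|_k$. Suppose $\eta_k>0$, choose a maximizer $p_0$, and define the linear functional $z(p)=\int_{B\cap E_k}p\,\mathrm{sign}(p_0)\,d\mu$. Then

$$\Gamma_{k-1}+[-z,z]\subset\Gamma_k,\qquad z(p_0)\ge\eta_k\|p_0\|_{k-1}.$$

Evaluation at $p_0$ shows that every chord of $\Gamma_{k-1}$ parallel to $z$ has length at most $2/\eta_k$, in units of $z$. Adding $[-z,z]$ lengthens each such chord by two. By Fubini's theorem, $\mathrm{vol}(\Gamma_k)\ge(1+\eta_k)\mathrm{vol}(\Gamma_{k-1})$, which also holds when $\eta_k=0$. Since $\Gamma_m\subset(1+1/\epsilon)\Gamma_0$ and $\log(1+\eta_k)\ge\eta_k\log2$, the first property follows.

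For the second, take $\|\varphi\|_\beta=1$ and let $p$ be its Taylor polynomial at the center of $B$. On $B$ we have $|\varphi-p|\le c\epsilon$ and $|p|\le c$. Because $\varphi\ge0$, we also have $|p|\le\varphi+c\epsilon$. Thus

$$\int_{B\cap E_k}\varphi\,d\mu\le c\epsilon\mu(B\cap E_k)+\eta_k\Big\{c\epsilon\mu(B)+\sum_{i\le k}\int_{B\cap E_i}\varphi\,d\mu\Big\}.$$

Sum over $B$ and move the term $i=k$ to the left, using $\eta_k\le1/3$. ∎

For $f$ with values in $\{0,\dots,M\}$ and $1\le k\le M$, define

$$E_k=\{k-1\le f\le k\},\qquad q_k=Q(E_k\times E_k),\qquad u_k=Q\{f(x)<k\le f(x')\}.$$

**Lemma A.5** *For laws in $\mathcal P_\beta$ or $\mathcal P_\beta^+$, every such $f$ and every $t\in(0,1]$ satisfy*

$$\#\{k:q_k>u_k/2+t\}\le c\mathcal M(t).$$

**Proof** It suffices to count the indices of one parity, for which the $E_k$ are disjoint. Let $E_{<k}$ and $E_{>k}$ be the unions of the earlier and later sets of that parity. Then $Q(E_{<k}\times E_{>k})\le u_k$.

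First consider $\mathcal P_\beta$. Use Lemma A.3 with $\theta=t/2$. Apply Lemma A.4 with $J=\lceil t^{-1/(\beta+2d)}\rceil$, once in increasing and once in decreasing order, to obtain $\eta_k$ and $\eta_k'$. Put

$$w_k=\int b\,(1_{E_k}+\eta_k+\eta_k')\,d\mu,\qquad\text{so that}\qquad\sum_kw_k\le c\log^2(e/t).$$

On each cube, at most $c\log(e/t)$ indices have $\max(\eta_k,\eta_k')>1/3$. Discard all of them, at most $cJ^d\log(e/t)$ in total. For a remaining index, apply Lemma A.4 first to $W(\cdot,x')$ and then to $W(x,\cdot)$. Since $b\ge1$, this gives

$$\begin{aligned}
Q_\theta(E_k\times E_k)&\le\frac32\int_{E_{<k}}\eta_k(x)\int_{E_k}W(x,x')\,d\mu(x')\,d\mu(x)+c\epsilon w_k^2\\
&\le\frac94\int_{E_{<k}\times E_{>k}}\eta_k(x)\eta_k'(x')\,dQ_\theta+c\epsilon w_k^2\\
&\le u_k/4+c\epsilon w_k^2.
\end{aligned}$$

Thus $q_k>u_k/2+t$ forces $c\epsilon w_k^2>t/2$. At most $c\sqrt{\epsilon/t}\,\log^2(e/t)$ indices have this property. The claim follows because $J^d\le ct^{-s}$ and $\sqrt{\epsilon/t}\le t^{-s}$.

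Next consider $\mathcal P_\beta^+$, and put $d\nu=\pi\,d\mu$. Lemma A.3 gives

$$q_k\le\nu(E_k)\mu(E_k)/\kappa,\qquad u_k\ge\kappa\,\nu(E_{<k})\mu(E_{>k}).$$

If $q_k>u_k/2+t$, then both $\nu(E_k)$ and $\mu(E_k)$ exceed $\kappa t$. Moreover, either $\nu(E_k)>\kappa\nu(E_{<k})/2$ or $\mu(E_k)>\kappa\mu(E_{>k})/2$. Each alternative multiplies the corresponding cumulative mass by at least $1+\kappa/2$. That mass exceeds $\kappa t$ after the first occurrence and never exceeds one, so there are at most $c\log(e/t)$ occurrences. ∎

## Appendix B. Proof of Theorems

**Proof (Theorem 3.1)**

First, we reduce to finitely many integer values. Clipping $f$ to $[-m,m]$ increases its loss pointwise by at most one. By dominated convergence, bounded scores therefore have infimum risk $R^*$. Let $U$ be uniform on $(0,1)$. The variable $\lfloor y'+U\rfloor-\lfloor y+U\rfloor$ has mean $y'-y$ and takes only the values $\lfloor y'-y\rfloor$ and $\lceil y'-y\rceil$. The hinge is linear between consecutive integers, so $ER(\lfloor f+U\rfloor)=R(f)$. After a shift, we can thus start from a score with values in some $\{0,\dots,M_0\}$ and risk at most $R^*+\theta$.

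Second, we merge strata. Put $a_k=Q\{f(x)=k,\ f(x')=k-1\}\le q_k$. Replacing $f$ by $f-I(f\ge k)$ lowers $M$ by one and changes the risk by exactly $a_k-u_k$. Call $f$ *$t$-reduced* if $a_k>u_k+t$ for all $1\le k\le M$.

Every $t$-reduced score has $M\le c\mathcal M(t)$. For $\mathcal P_\beta$ and $\mathcal P_\beta^+$, this follows from Lemma A.5. For $\mathcal P_\beta^{++}$, put $p_k=\mu(f=k)$. Lemma A.3 gives

$$a_k\le p_kp_{k-1}/\kappa,\qquad u_k\ge\kappa^2\mu(f<k)\mu(f\ge k)\ge\kappa^2\min(p_{k-1},p_k)/2.$$

Hence $a_k>u_k$ implies $\max(p_{k-1},p_k)>\kappa^3/2$, and $M\le4/\kappa^3$.

Let $t_j=2^{-j}\theta$, and choose $j_0$ with $t_{j_0}M_0\le\theta$. For $j=j_0,j_0-1,\dots,0$, repeatedly merge at an index with $a_k-u_k\le t_j$ until the score is $t_j$-reduced. The total increase in risk is at most

$$\theta+c\sum_{j\ge0}t_j\mathcal M(t_{j+1})\le c\theta\mathcal M(\theta),$$

because $\mathcal M(t_j)\le2^{j/2}(1+j)^2\mathcal M(\theta)$. This proves the first two claims.

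Finally, the resulting score has $u_k\le q_k$. For $1\le k<M$,

$$r_k\le u_k+u_{k+1}+q_k\le2q_k+q_{k+1}.$$

If $r_k>t$, then some $i\in\{k,k+1\}$ has $q_i>t/3$, and hence $q_i>u_i/2+t/6$. Lemma A.5 bounds the number of such indices, and $k=0,M$ add at most two. For $\mathcal P_\beta^{++}$, the last claim follows from $M\le c$. ∎

**Proof (Theorem 3.2)**

Write $F(g)=\mathcal{PR}(g)+\lambda\|g\|_{\mathcal H}^2$, and let $F_n$ be its empirical version. Both are continuous and strongly convex. The minimizer $g_\lambda$ of $F$ satisfies

$$F(g)-F(g_\lambda)\ge\lambda\|g-g_\lambda\|_{\mathcal H}^2.$$

Let $l_g(x,x')=[2+g(x')-g(x)]_+$. For $r>0$, let $\mathcal F$ consist of the functions $(l_{g_\lambda+h}-l_{g_\lambda})/(2r)$, with $h$ in a countable dense subset of the ball of radius $r$. At each $(x,x')$, such a function is a fixed contraction, vanishing at zero, of

$$\langle h,\ K(x',\cdot)-K(x,\cdot)\rangle_{\mathcal H}/(2r).$$

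This is an inner product of two vectors of norm at most one.

Take $\varrho(u,v)=|u-v|$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor of two. The expected norm of a Rademacher average of $m$ vectors in the unit ball is at most $m^{-1/2}$. Hence $ED(\nu_m,\nu)\le4/\sqrt m$, and the bounded differences inequality gives

$$P\{D(\nu_m,\nu)>4/\sqrt m+t\}\le e^{-mt^2/2}.$$

Apply Lemma A.1 with $p=z$ and $w_m$ an absolute multiple of $\sqrt{z/m}$. With probability at least $1-e^{-z}$, we obtain $D(Q_n,Q)\le c_2\sqrt{z/n}$, where $c_2$ is absolute. Choose $r=3c_2\sqrt{z/n}/\lambda$. On this event,

$$\sup_{\|g-g_\lambda\|_{\mathcal H}\le r}\big|(F_n-F)(g)-(F_n-F)(g_\lambda)\big|\le\tfrac23\lambda r^2.$$

It follows that $F_n(g)>F_n(g_\lambda)$ on the boundary of the ball. By convexity, $\widehat g$ lies inside it. Since $F_n(\widehat g)\le F_n(g_\lambda)$,

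$$F(\widehat g)-F(g_\lambda)\le\tfrac23\lambda r^2=\frac{6c_2^2z}{n\lambda}.$$

Integrating the tail gives the bound in expectation. ∎

**Proof (Theorem 3.3)**

Let $\sigma\le1$ and $\theta=\sigma^\beta$, and take $f$ from Theorem 3.1. We smooth $f$ by a Markov kernel that preserves $\mu$, so that only smoothness of $W$ is needed.

Let $\phi$ be the density of $\xi\sim N(0,\sigma^2I_d/4)$, independent of $X$, and put $V=X+\xi$. Given $V$, draw a conditionally independent copy $X^*$ of $X$. Then $X^*\sim\mu$, and

$$E\|X-X^*\|^\beta\le2E\|\xi\|^\beta\le c\theta.$$

Define $\psi(v)=E\{f(X)\mid V=v\}\in[0,M]$ and $\bar f=\phi*\psi$, so that $\bar f(X)=E\{f(X^*)\mid X\}$. Take independent copies $(X_1,X_1^*)$ and $(X_2,X_2^*)$. Jensen's inequality and Lemma A.3 give

$$\begin{aligned}
R(\bar f)&\le(M+1)\theta+E\big\{W(X_1,X_2)[1+f(X_2^*)-f(X_1^*)]_+\big\}\\
&\le R(f)+(M+1)\big\{\theta+E|W(X_1,X_2)-W(X_1^*,X_2^*)|\big\}\\
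&\le R(f)+c(M+1)\theta\int b\,d\mu.
\end{aligned}$$

The last step changes one argument of $W$ at a time and uses the independence of the two pairs.

Next, let $f_\sigma=\phi*(\psi1_{[-1,2]^d})$. On the unit cube,

$$|f_\sigma-\bar f|\le MP(\|\xi\|>1)\le cM\sigma^2\le cM\theta.$$

We have $\int\phi(x-v)\phi(x'-v)\,dv=c_d\sigma^{-d}K(x,x')$ for a constant $c_d$. Thus a multiple of $x\mapsto\phi(x-\cdot)$ is a feature map of $K$ into $L_2(\mathbb R^d)$. It follows that $f_\sigma\in\mathcal H$ and $\|f_\sigma\|_{\mathcal H}^2\le c_d3^dM^2\sigma^{-d}$.

Using $2f_\sigma$ in Theorem 3.2, we obtain

$$E\mathcal E(\widehat g)\le c\Big\{\lambda\sigma^{-d}\mathcal M(\theta)^2+\theta\mathcal M(\theta)\int b\,d\mu+\frac1{n\lambda}\Big\}. \tag{B.1}$$

For $\sigma=\sigma_n$, we have $\theta=n^{-\alpha}$ and $\sigma^{-d}=n\theta^2$. In each of the three classes, Lemma A.3 gives $\theta\mathcal M(\theta)\int b\,d\mu\le c\rho_n$. With $\lambda=1/(n\rho_n)$, every term of (B.1) is at most $c\rho_n$. ∎

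**Proof (Theorem 3.4, upper bounds)**

Write $\gamma=\gamma_n$, and let $n$ be large enough that $1/n\le\gamma\le1$. Put $\theta=\gamma^{\beta/(\beta+d)}$, so that $(\gamma\theta)^\alpha=\theta$.

First, we compare $\widetilde g$ with an arbitrary candidate. Let $A_1',\dots,A_M'$ be admissible in (3), with layer risks $r_k'$ defined as in (2). On the event of Lemma A.2, each summand of (3) bounds the corresponding layer risk from above. Hence (2), the minimality of (3) and a second use of Lemma A.2 give

$$R(\widetilde g/2)\le\sum_{k=0}^M\Big[\sqrt{r_k'}+2\sqrt{\gamma\{v(A_k')+v(A_{k+1}')\}}\Big]^2. \tag{B.2}$$

Off this event, $R(\widetilde g/2)\le n+1$, which contributes at most $2/n$ to the expectation.

Second, we choose a resolution for each layer. Take $f$ and $M$ from Theorem 3.1, so that $M\le n$ for large $n$, and put $A_k=\{f\ge k\}$. Set $r_k=0$ outside $0\le k\le M$. For $0\le k\le M+1$, define

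$$\bar r_k=\theta+\sum_{|i-k|\le3}r_i,\qquad\delta_k=(\gamma\bar r_k)^\alpha,\qquad j_k=\lceil\delta_k^{-1/\beta}\rceil.$$

Since $\theta\le\bar r_k\le8$, we have

$$\theta\le\delta_k\le\bar r_k,\qquad\gamma j_k^d\le c\delta_k^2/\bar r_k\le c\delta_k. \tag{B.3}$$

Third, we replace each layer by a polynomial set. Only $r_{k-1}$ and $r_k$ depend on $A_k$. Whatever the neighboring sets are,

$$Q_\theta(A^c\times A_{k-1})+Q_\theta(A_{k+1}^c\times A)=\text{constant}-\int_A\varphi\,d\mu,$$

where

$$\varphi(x)=\int_{A_{k-1}}W(x,x')\,d\mu(x')-\int_{A_{k+1}^c}W(x',x)\,d\mu(x').$$

Lemma A.3 gives $\|\varphi\|_\beta\le c\log n$. Jackson's theorem (Timan, 1963, Chapter 5) states that a function on the cube can be approximated uniformly within $c\|\varphi\|_\beta j^{-\beta}$ by a polynomial of degree less than $j$ in each variable. Taking $j=j_k$, we obtain such a polynomial $p$, with rational coefficients and $\|p-\varphi\|_\infty\le c\delta_k\log n$. For every measurable $A$,

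$$\int_{\{p>0\}}\varphi\,d\mu\ge\int_A\varphi\,d\mu-\|p-\varphi\|_\infty.$$

Passing from $Q_\theta$ to $Q$ costs at most $2\theta\le2\delta_k$. Replacing $A_k$ by $\{p>0\}$ therefore increases $r_{k-1}+r_k$ by at most $e_k=c\delta_k\log n$. We take $e_k\ge\delta_k$ for $0\le k\le M+1$, and $e_k=0$ otherwise.

Make this replacement for all even $k$ in $\{1,\dots,M\}$, and then for all odd $k$, always using the current neighbors. Within either sweep, the affected pairs $(r_{k-1},r_k)$ are disjoint. After the first sweep, the $k$th layer risk is at most $\sum_{|i-k|\le1}(r_i+e_i)$. After the second, the resulting sets satisfy $v(A_k')\le j_k^d$ and

$$\sum_kr_k'\le R(f)+\sum_ke_k,\qquad r_k'\le3\sum_{|i-k|\le2}(r_i+e_i).$$

For $l\in\{k,k+1\}$, we have $\sum_{|i-k|\le2}r_i\le\bar r_l$. By (B.3),

$$\sqrt{r_k'\gamma j_l^d}+\gamma j_l^d\le c\delta_l+c\Big(\delta_l\sum_{|i-k|\le2}e_i\Big)^{1/2}\le c\sum_{|i-k|\le2}e_i.$$

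Expanding the squares bounds the right side of (B.2) by $R(f)+c\log n\sum_k\delta_k$.

Finally, we sum over the layers. Subadditivity of $t^\alpha$, the inequality

$$r_k^\alpha\le\theta^\alpha+\int_\theta^1\alpha t^{\alpha-1}I(r_k>t)\,dt,$$

and Theorem 3.1 together give

$$E\mathcal E(\widetilde g)\le c\log n\Big\{\theta\mathcal M(\theta)+\gamma^\alpha\int_\theta^1t^{\alpha-1}\mathcal M(t)\,dt\Big\}.$$

For $\mathcal P_\beta^+$, the integral is bounded and $\theta\mathcal M(\theta)\le c\gamma^\alpha$. The result is then at most $cn^{-\alpha}\log^2n$. For $\mathcal P_\beta$, the integral is at most $c\log^3n\,\max(1,\theta^{\alpha-s})$. Since $\theta^{1-s}=\gamma^{\beta/(\beta+2d)}$,

$$E\mathcal E(\widetilde g)\le c\log^4n\,\big\{\gamma^{\beta/(2\beta+d)}+\gamma^{\beta/(\beta+2d)}\big\}\le cn^{-\alpha_0}\log^5n.\qquad∎$$

**Proof (Theorem 3.4, lower bounds)**

Both arguments average over independent signs, as in Assouad's method (Tsybakov, 2009). Write $f=g_n/2$.

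First, consider the design of Section 4.1. Suppose that $\pi=1/2\pm\delta$ on sets $G^\pm$, each of $\mu$-measure $1/2$. Then $Q$ has density

$$W(x,x')=\pi(x)\int_0^1\frac{1-t\pi(x')}{1-t/2}\,dt,$$

so $W(x,x')-W(x',x)=2\log2\,\{\pi(x)-\pi(x')\}$. Let $\chi$ denote clipping to $[-1,1]$. This function is odd, and $[1-y]_+\ge1-\chi(y)$, with equality for $|y|\le1$. Only the antisymmetric part of $W$ contributes to $\int\chi\{f(x)-f(x')\}\,dQ$. Comparison with the score $1_{G^+}$ therefore gives

$$R(f)-R^*\ge2\delta\int_{G^+}\int_{G^-}\big[1-\chi\{f(x)-f(x')\}\big]\,d\mu(x')\,d\mu(x). \tag{B.4}$$

Take $J=2\lceil n^{1/(2\beta+d)}\rceil$ and $\delta=c_1J^{-\beta}$. Let $\mu$ be uniform on the cube centers, and arrange them in $m=J^d/2$ pairs $(x_i,x_i')$. Give the two cubes of pair $i$ the coefficients $\omega_i$ and $-\omega_i$, where the $\omega_i$ are independent uniform signs. The statistic $h(x)=\int\chi\{f(x)-f(x')\}\,d\mu(x')$ satisfies $|h|\le1$. By antisymmetry, the double integral in (B.4) equals

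$$\frac14-\frac1{4m}\sum_{i=1}^m\omega_i\{h(x_i)-h(x_i')\}.$$

Given an observed event, its time is uniform on $(0,1)$ under every law. Two sample laws differing in one sign thus have Kullback–Leibler divergence at most

$$\frac nm\cdot\frac{(2\delta)^2}{3/16}\le44c_1^2\le\frac18.$$

By Pinsker's inequality, their total variation distance is at most $1/4$. Hence $E[\omega_i\{h(x_i)-h(x_i')\}]\le1/2$, and

$$E\{R(f)-R^*\}\ge\delta/4\ge c'n^{-\alpha}.$$

This proves the lower bound for $\mathcal P_\beta^{++}$, and also for $\mathcal P_\beta$ when $\beta\ge d$.

Second, consider the design of Section 4.2, with $\omega$ uniform and

$$J=2\lceil n^{1/(\beta+d)}\rceil,\qquad J_0=4\lceil1000J^{\beta/(\beta+2d)}\rceil,\qquad\epsilon=c_1J_0^{-\beta},\qquad\delta=c_1J^{-\beta}.$$

For large $n$ we have $\delta\le\epsilon$, so $\epsilon/4\le S(t)\le\epsilon$ for $1<t\le3$.

To bound $R^*$, assign the score $(M+1-k)_+$ to $x_k$. Assign $M+1$ to $z_i$ when $\omega_i=1$, and zero otherwise. Cases at the $z_i$ have total mass at most $\delta/2$ and loss at most one. A case at $x_k$ requires $k\le M$, and incurs a loss only against a control at $x_k$. That pair has loss one and mass at most $\{\epsilon/(4M)\}^2/(\epsilon/4)$. Therefore

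$$R^*\le\delta/2+\epsilon/(4M). \tag{B.5}$$

Now consider an arbitrary score $f$. Let $q_-$ and $q_+$ be the $\lceil M/4\rceil$th smallest and largest of $f(x_1),\dots,f(x_M)$, and put $w=1+2(q_+-q_-)$. At least $M/2$ of these values lie in $[q_-,q_+]$, which can be split into at most $w$ intervals of length at most $1/2$. By the Cauchy–Schwarz inequality, at least $\{M^2/(4w)-M\}/2$ pairs $k<l\le M$ share an interval. Each such pair $(x_k,x_l)$ has loss at least $1/2$ and $Q$-mass at least $\epsilon/(16M^2)$. For every $\omega$, these pairs contribute at least

$$\frac{\epsilon}{256w}-\frac{\epsilon}{64M}. \tag{B.6}$$

Call $i$ *unseen* if no sampled subject has $X=z_i$ and $Y>1$. The likelihood is then free of $\omega_i$, whose posterior remains uniform. For $k\le M$, the pair $(z_i,x_k)$ has mass at least $\delta/(8mM)$ when $\omega_i=1$. The same holds for $(x_k,z_i)$ when $\omega_i=-1$. The posterior mean contribution of an unseen index is thus at least

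$$\frac{\delta}{64m}\big\{[1+q_+-f(z_i)]_++[1+f(z_i)-q_-]_+\big\}\ge\frac{\delta w}{128m}. \tag{B.7}$$

The expected number of seen indices is at most $n\delta/2\le c_1m\le m/4$. Hence, with probability at least $1/2$, at least $m/2$ indices are unseen. On that event, (B.6) and (B.7) bound the posterior mean of $R(f)$ below by

$$\frac{\epsilon/w+\delta w}{256}-\frac\epsilon{64M}\ge\frac{\sqrt{\epsilon\delta}}{128}-\frac\epsilon{64M}.$$

Using $R\ge0$ off the event, together with (B.5), we obtain

$$E\{R(f)-R^*\}\ge\frac{\sqrt{\epsilon\delta}}{256}-\frac\epsilon M-\delta.$$

Our choice of $J_0$ ensures that

$$\frac{\epsilon/M}{\sqrt{\epsilon\delta}}=4\Big(\frac{J^\beta}{J_0^{\beta+2d}}\Big)^{1/2}\le\frac1{1000},\qquad\frac{\delta}{\sqrt{\epsilon\delta}}=\Big(\frac{J_0}J\Big)^{\beta/2}\to0.$$

Finally, $\sqrt{\epsilon\delta}=c_1(JJ_0)^{-\beta/2}\ge c'n^{-\beta/(\beta+2d)}$. This proves the lower bound for $\mathcal P_\beta$ when $\beta<d$. ∎

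**Proof (Proposition 3.5)**

Comparison with the zero score gives $\|\widehat g\|_{\mathcal H}^2\le2/\lambda_n$. Also, $\|K(x,\cdot)-K(x',\cdot)\|_{\mathcal H}\le\sqrt2\|x-x'\|/\sigma_n$. For every sample, $f=\widehat g/2$ is therefore Lipschitz with constant $L_n=1/(\sigma_n\sqrt{\lambda_n})$.

Choose an increasing sequence $n_i$ with $\rho_{n_i}\le8^{-i}$. Let $\mu$ be uniform on the cube. For $i\ge1$, let $B_i$ be the slab whose first coordinate lies in $(2^{-i},2^{1-i}]$. Divide it along that coordinate into an even number of strips of equal width $w_i\le1/(2L_{n_i})$. Use the design of Section 4.1, with $\pi$ alternating between $3/4$ and $1/4$ on these strips. Denote the two resulting parts of $B_i$ by $B_i^+$ and $B_i^-$.

The set $B_i^-$ is a translate of $B_i^+$ by distance $w_i$. The integral of $\chi\{f(x)-f(x')\}$ over $B_i^+\times B_i^+$ is zero. At $n=n_i$, its integral over $B_i^+\times B_i^-$ is therefore at most $L_{n_i}w_i\mu(B_i^+)^2\le\mu(B_i^+)^2/2$. Since the integrand in (B.4) is nonnegative and $\delta=1/4$,

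$$R(f)-R^*\ge\mu(B_i^+)^2/4=4^{-i-2}.$$

Thus $\mathcal E(\widehat g)/\rho_{n_i}\ge2^{i-3}\to\infty$. ∎
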